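# Sequential Capacity of Finite-Memory Quantum Processes by Doubling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Why can $K$ unknown qubit phase gates produce every pattern of answers to order $K\log K$ successive experiments? We trace the logarithm to one fact: the sum and difference of two angles determine the angles only up to a common shift by $\pi$. A sequence of $2K$ phase gates can therefore imitate two independent sequences of length $K$ and still hold $K$ unread bits. This gives a short proof of Wang's theorem that processes with $K$ transitions, fixed visible dimension and fixed memory have sequential capacity of order $K\log((K+1)/\gamma)$ for all gaps $0<\gamma\le1$. A single induction yields the dependence on both $K$ and $\gamma$, as well as trees with zero-or-one responses. A volume comparison gives the matching upper bound.

## I. Introduction

A quantum process with a small internal memory can still have many possible behaviors, because each of its transitions may be a different channel. Sequential capacity counts the adaptively chosen threshold questions about acceptance probabilities that a class of processes can answer in every possible way. It is the sequential fat-shattering dimension [1] of the class. We write $C_\gamma(K;d,r)$ for the capacity at probability gap $\gamma$, with $K$ transitions, visible dimension $d$ and memory dimension at most $r$.

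Wang [2, Theorem III.1] proved that, for fixed $d\ge2$ and $r\ge1$,

$$
C_\gamma(K;d,r)=\Theta_{d,r}\!\left(K\log_2\frac{K+1}{\gamma}\right),\qquad K\ge1,\quad 0<\gamma\le1. \tag{1}
$$

The upper bound follows the channel-by-channel approximation method of Raza et al. [3]. The difficulty lies in the lower bound.

The only earlier proof of the lower bound that we know, that of Ref. [2], joins two constructions. The first indexes $2^\ell$ phase gates by the subsets of an $\ell$-element set and changes coordinates by Möbius inversion. Each new coordinate receives its own dyadic precision and is read digit by digit, using polynomial sign patterns and offsets computed from smaller subsets and earlier digits. The second construction obtains the dependence on $\gamma$ by bisecting the output probabilities of classical channels. Related bisection trees appear in Ref. [4].

Coin weighing suggests another route. That subject has a Möbius-function construction, due to Lindström [5]. It also has recursive constructions, due to Cantor and Mills [6] and, for adder-channel codes, Chang and Weldon [7]. We borrow from the recursive ones the pattern of sums, differences and single coordinates, and apply it directly to shattered trees.

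### A. Main results

We prove Eq. (1) over its whole parameter range, including the statement that memoryless qubit unitary processes with zero-or-one responses attain the order at fixed gap. If $S_\gamma(K)$ is the capacity of sequences of $K$ qubit phase gates, the lower bound comes from

$$
S_\gamma(1)\ge\lfloor\log_2(1+1/\gamma)\rfloor,\qquad S_\gamma(2K)\ge 2S_\gamma(K)+K. \tag{2}
$$

The first inequality is binary search. The second holds by reusing an arbitrary tree twice, so the induction keeps no information about a tree except its depth. It replaces the subset coordinates, the inversion, the sign polynomials and the digit extraction. It also removes the need for a second family of processes.

The phase family, the reversal of a phase by Pauli $X$ gates, the probability grid and a three-question example on two gates all appear in Ref. [2]. The new step is the doubling inequality in Eq. (2). Our upper bound is the argument of Refs. [2, 3], shortened to one packing estimate.

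Section II fixes the model, and Section III derives the law from the two estimates proved in Appendices A and B. The only outside facts used are basic properties of the trace and diamond norms, stated in Appendix B.

## II. Processes, testers, and shattered trees

We use the model of Ref. [2]. Let $d\ge2$, $r\ge1$ and $K\ge1$ be integers. A process in $\mathcal P_{d,r}(K)$ is realized by a state $\rho$ on $B_0M_0$ and channels (completely positive trace-preserving maps)

$$
\Phi_t:A_tM_{t-1}\longrightarrow B_tM_t,\qquad t=1,\dots,K.
$$

The inputs $A_t$ and outputs $B_t$ have dimension $d$. The memories $M_t$ have dimension at most $r$ and are never accessible to the experimenter. The process is *memoryless* if they all have dimension one.

A *tester* $E$ receives $B_0$ and then, for $t=1,\dots,K$ in turn, sends $A_t$ and receives $B_t$. Between these calls it may apply any instruments to the systems it holds, including finite private registers of any size. It ends by accepting or rejecting, without postselection. Storing the instrument outcomes in its registers turns a tester into a sequence of channels followed by a binary measurement. The *response* $f_P(E)\in[0,1]$ is its acceptance probability on the process $P$.

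**Definition II.1 (Sequential capacity).** Let $0<\gamma\le1$. A tree of depth $L$ assigns a tester $E_u$ and a real threshold $s_u$ to each binary string $u$ of length less than $L$. A class of processes *$\gamma$-shatters* the tree if, for each leaf $x\in\{0,1\}^L$, it contains a *witness* $P_x$ with

$$
(2x_j-1)\bigl[f_{P_x}(E_{x_{<j}})-s_{x_{<j}}\bigr]\ge\gamma/2,\qquad j=1,\dots,L, \tag{3}
$$

where $x_{<j}=x_1\cdots x_{j-1}$. The capacity of the class is the supremum of the depths of such trees, and $C_\gamma(K;d,r)$ is the capacity of $\mathcal P_{d,r}(K)$.

Call a tree *exact* if it is $1$-shattered. Since responses lie in $[0,1]$, Eq. (3) then forces every threshold to be $1/2$ and gives $f_{P_x}(E_{x_{<j}})=x_j$. An exact tree is $\gamma$-shattered, by the same witnesses, for every $\gamma\le1$.

## III. The fixed-memory law and its doubling mechanism

Put $U_a=\operatorname{diag}(1,e^{ia})$. The *phase process* with parameter $\theta\in\mathbb R^K$ is the memoryless process that first emits $|0\rangle$ and then applies $U_{\theta_t}$ at transition $t$. For $d>2$, each gate acts as the identity on the remaining levels.

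**Theorem III.1 (Wang's fixed-memory law).** *For all integers $d\ge2$, $r\ge1$, $K\ge1$ and all $0<\gamma\le1$,*

$$
\frac K6\log_2\frac{K+1}{\gamma}\;\le\;C_\gamma(K;d,r)\;\le\;4(dr)^4K\log_2\frac{K+1}{\gamma}. \tag{4}
$$

*The lower bound is witnessed by phase processes. In particular, they witness an exact tree of depth at least $(K/6)\log_2(K+1)$, which attains the order at every fixed gap with zero-or-one responses along its paths.*

*Proof.* Let $b=\lfloor\log_2(1+1/\gamma)\rfloor\ge1$ and $\ell=\lfloor\log_2K\rfloor$. Theorem A.1 gives a tree of depth $2^\ell(b+\ell/2)$ that is $\gamma$-shattered by phase processes. The lower bound follows because $2^\ell>K/2$ and

$$
3(b+\ell/2)\ge(b+1)+(\ell+1)\ge\log_2\frac1\gamma+\log_2(K+1).
$$

Taking $\gamma=1$ gives the exact tree. The upper bound follows from Proposition B.1, using $K+1\le2K$ and $1+w\le w^2$ for $w=(K+1)/\gamma\ge2$. ∎

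The mechanism is visible with two transitions. Given bits $x,y,z$, take the phases

$$
\alpha=\frac\pi2(x+y)+\pi z,\qquad \beta=\frac\pi2(x-y)+\pi z.
$$

A qubit sent through both gates acquires the phase $\alpha+\beta\equiv\pi x\pmod{2\pi}$, which reveals $x$. If it is flipped before and after the second gate, it acquires $\alpha-\beta=\pi y$, which reveals $y$. Neither experiment depends on $z$. Once $x$ and $y$ are known, the two candidates for $\alpha$ differ by $\pi$, so the first gate alone reveals $z$.

Nothing here requires the sum and difference to be multiples of $\pi$. With $K$ pairs of gates, the sums can be any witness of a given tree, and the differences can be any other. The tree is then traversed twice, and one bit per pair is left to read.

## IV. Discussion

Each doubling of the horizon adds half a question per transition, and this accounts for the logarithm in $K$. The gap enters only through the number of questions answered by one gate, which the recursion multiplies by the number of gates. Thus the same unitary family supplies both parts of Eq. (1).

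The shorter argument loses nothing in the constants: Ref. [2] has $1/8$ and $5[(dr)^4-1]$ where Eq. (4) has $1/6$ and $4(dr)^4$. Its testers also need no private qubit (Remark A.3). We have not revisited the results of Ref. [2] on classical processes, noise or growing memory, and Eq. (4) does not determine the optimal dependence on $r$.

## Appendix A: Phase trees by doubling

**Theorem A.1 (Phase trees at every gap).** *Let $d\ge2$, $K\ge1$ and $0<\gamma\le1$. Put $b=\lfloor\log_2(1+1/\gamma)\rfloor$ and $\ell=\lfloor\log_2K\rfloor$. The phase processes with $K$ transitions $\gamma$-shatter a tree of depth $2^\ell(b+\ell/2)$.*

We take $d=2$ until the end of the proof and write $f_\theta$ for the response function of the phase process $\theta$. It depends only on $\theta$ modulo $2\pi$.

Let $R_{t,\phi}$ be the tester that sends $|+\rangle=(|0\rangle+|1\rangle)/\sqrt2$ into transition $t$ and accepts if that output is found in the state $(|0\rangle-e^{i\phi}|1\rangle)/\sqrt2$. It sends $|0\rangle$ into the other transitions and ignores all other outputs. Its response is

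$$
f_\theta(R_{t,\phi})=\tfrac14\bigl|1-e^{i(\theta_t-\phi)}\bigr|^2=\sin^2\frac{\theta_t-\phi}{2}. \tag{A1}
$$

**Lemma A.2 (Doubling).** *If the qubit phase processes with $K$ transitions $\gamma$-shatter a tree of depth $L$, then those with $2K$ transitions $\gamma$-shatter a tree of depth $2L+K$.*

*Proof.* For $\alpha,\beta\in\mathbb R^K$, let $f_{\alpha,\beta}$ be the response function of the process with phases $\alpha_1,\beta_1,\dots,\alpha_K,\beta_K$, in that order.

From any tester $E$ for $K$ transitions we form two testers for $2K$ transitions. The tester $E^+$ runs $E$ and serves its $t$th call by passing the qubit through transition $2t-1$ and then transition $2t$. The tester $E^-$ does the same, but applies the Pauli gate $X$ just before and just after transition $2t$. We have

$$
U_{\beta_t}U_{\alpha_t}=U_{\alpha_t+\beta_t},\qquad XU_{\beta_t}XU_{\alpha_t}=e^{i\beta_t}U_{\alpha_t-\beta_t}.
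$$

A scalar phase does not change a unitary channel, so

$$
f_{\alpha,\beta}(E^\pm)=f_{\alpha\pm\beta}(E). \tag{A2}
$$

Let the given tree have testers $E_u$, thresholds $s_u$ and witnesses $\theta^x\in\mathbb R^K$. Write each leaf of the new tree as a concatenation $xyz$, with $x,y\in\{0,1\}^L$ and $z\in\{0,1\}^K$. Label the nodes on its path as follows.

| Node | Tester | Threshold |
|---|---|---|
| $x_{<j}$, for $1\le j\le L$ | $E^+_{x_{<j}}$ | $s_{x_{<j}}$ |
| $x\,y_{<j}$, for $1\le j\le L$ | $E^-_{y_{<j}}$ | $s_{y_{<j}}$ |
| $x\,y\,z_{<t}$, for $1\le t\le K$ | $R_{2t-1,\;(\theta^x_t+\theta^y_t)/2}$ | $1/2$ |

Each label depends only on its node, so this defines a tree. Assign to the leaf $xyz$ the process

$$
\alpha=\frac{\theta^x+\theta^y}{2}+\pi z,\qquad \beta=\frac{\theta^x-\theta^y}{2}+\pi z. \tag{A3}
$$

Then $\alpha+\beta\equiv\theta^x\pmod{2\pi}$ and $\alpha-\beta=\theta^y$. By Eq. (A2), its first $L$ responses are those of $\theta^x$ along the path $x$ of the given tree, and its next $L$ responses are those of $\theta^y$ along the path $y$. These satisfy Eq. (3) by hypothesis. By Eq. (A1), its last $K$ responses are $\sin^2(\pi z_t/2)=z_t$, which satisfy Eq. (3) with margin $1/2\ge\gamma/2$. Hence this one process witnesses the whole path. ∎

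*Proof of Theorem A.1.* For one transition, use $R_{1,0}$ at every node. Its response $\sin^2(\theta/2)$ takes all values in $[0,1]$. Give the $2^b$ leaves, in lexicographic order, witnesses with responses $m/(2^b-1)$ for $m=0,\dots,2^b-1$. Consecutive values differ by $1/(2^b-1)\ge\gamma$. At each node, place the threshold midway between the largest value below child $0$ and the smallest value below child $1$. This is a $\gamma$-shattered tree of depth $L_0=b$.

Lemma A.2 now gives trees for $2^k$ transitions whose depths obey $L_{k+1}=2L_k+2^k$. Thus $L_k/2^k$ increases by $1/2$ at each step, and $L_\ell=2^\ell(b+\ell/2)$.

To reach horizon $K$, append $K-2^\ell$ identity transitions, which the testers feed with $|0\rangle$ and ignore. For $d>2$, run the same testers inside the span of $|0\rangle$ and $|1\rangle$, completing their operations arbitrarily outside it. The initial output lies in this span and every gate preserves it, so the responses are unchanged. ∎

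**Remark A.3 (Resources).** Let $K=2^\ell$. By induction from Eqs. (A1) and (A2), each tester in the tree has a response of the form

$$
\sin^2\frac{\sum_{t\in I}\sigma_t\theta_t-\phi}{2},
$$

where $I$ is an interval of transitions and $\sigma_t=\pm1$. The visible qubit alone can produce this response. Keep it in $|0\rangle$ until $I$ begins, rotate it to $|+\rangle$, and pass it through $I$ with $X$ gates around the negative signs. Then rotate the accepting state to $|1\rangle$. The later transitions are diagonal and do not change the probability of finding $|1\rangle$ at the end.

The exact tree of depth $K(1+\ell/2)$ therefore needs no private quantum register. Ref. [2] treats this restriction by a further construction, of depth $1+K\ell/2$. If the one-transition witnesses are taken to be $0$ and $\pi$, Eq. (A3) also shows that all phases in the exact tree are multiples of $\pi/K$, as in Ref. [2].

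## Appendix B: A packing bound for realizations

We use three standard facts [8, Chapter 3].

1. The diamond norm $\|\cdot\|_\diamond$ is a norm on linear maps between matrix spaces, and every channel has norm one.
2. For every such map $\Delta$, every finite reference system and every operator $Y$, one has $\|(\Delta\otimes\mathrm{id})(Y)\|_1\le\|\Delta\|_\diamond\|Y\|_1$.
3. The probabilities of a measurement outcome in two states $\omega,\omega'$ differ by at most $\frac12\|\omega-\omega'\|_1$.

**Proposition B.1 (Packing bound).** *For $d\ge2$, $r\ge1$, $K\ge1$ and $0<\gamma\le1$,*

$$
C_\gamma(K;d,r)\le(K+1)(dr)^4\log_2\!\left(1+\frac{K+1}{\gamma}\right).
$$

*Proof.* We may take every memory to be $\mathbb C^r$. Indeed, embed each $M_t$ in $\mathbb C^r$, and precede $\Phi_t$ by the channel that tests whether the memory lies in $M_{t-1}$ and resets it to a state of $M_{t-1}$ if it does not. The test always passes during a run, so no response changes. Represent the initial state by the channel $\Phi_0(Y)=\operatorname{Tr}(Y)\rho$, applied to a fixed input state.

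A realization is now a tuple $\Phi=(\Phi_0,\dots,\Phi_K)$ of channels on $\mathbb C^{dr}$. Tuples of Hermiticity-preserving maps form a real vector space of dimension $N=(K+1)(dr)^4$. Give it the norm $\|\Phi\|=\max_t\|\Phi_t\|_\diamond$, in which every realization has norm one.

Let $\Phi$ and $\Psi$ realize $P$ and $Q$, and fix a tester $E$. Replace $\Phi_t$ by $\Psi_t$ for one index at a time. All other operations before the final measurement are channels, so by facts 1 and 2 each replacement changes the final state by at most $\|\Phi_t-\Psi_t\|_\diamond$ in trace norm. Fact 3 gives

$$
|f_P(E)-f_Q(E)|\le\frac{K+1}{2}\,\|\Phi-\Psi\|. \tag{B1}
$$

Take a $\gamma$-shattered tree of depth $L$, choose a realization of the witness for each leaf, and put $\delta=\gamma/(K+1)$. At the node where two paths separate, their witnesses have responses at least $\gamma$ apart. By Eq. (B1), the $2^L$ chosen tuples are therefore pairwise at least $2\delta$ apart. The open balls of radius $\delta$ around them are disjoint and lie in the ball of radius $1+\delta$ around the origin. Comparing volumes gives $2^L\delta^N\le(1+\delta)^N$, that is, $L\le N\log_2(1+1/\delta)$. ∎
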